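\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathscr{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Collision Dynamics Based on Relative $\alpha$-Entropy:\\ Power-Law Limits and Condensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-time gas with velocities in $\R^d$ is studied, in which molecular chaos is replaced by the maximum R\'enyi entropy principle. The law of a colliding pair is the forward $\I_\alpha$-projection of Lebesgue measure on the couplings of the one-particle law with itself. The order satisfies $d/(d+1)<\alpha<1$, so the entropy maximizer of given energy is a Student-t law, with $\nu>2$ degrees of freedom. Collisions are isotropic, nondegenerate, random orthogonal maps of the pair; normalized sums, Kac's rotations and isotropic elastic scattering are examples. From every isotropic unimodal density of finite energy, the one-particle law is shown to converge weakly to a mixture of a Student-t law and a point mass at the origin. The entropy increases strictly away from equilibrium, and its maximizer has no atom. Nevertheless, the point mass is present for an open and dense set of these initial densities. Over initial states within relative $\alpha$-entropy $\tau$ of the maximizer, the supremum of the condensed mass is exactly $1-e^{-2\tau/(\nu-2)}$. Densities of the same class that are close to the maximizer, and lie below an explicit height, do not condense and converge uniformly to a Student-t density. Whether the limit always retains all of the energy is left open.
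\end{abstract}

\section{Introduction}

The maximum entropy principle has a dynamical justification that is due to Boltzmann. A collision is a volume-preserving map of two velocities, so it does not change the entropy of the pair. The hypothesis of molecular chaos then assigns to the next pair the product of the marginals, which is the joint law of largest Shannon entropy. Entropy therefore increases. In the classical models, such as Kac's \cite{Kac}, the gas does converge to the Gaussian law, the entropy maximizer of the given energy. When the collision is $(x,y)\mapsto(x+y,x-y)/\sqrt2$, this is the entropic approach to the central limit theorem; see Carlen and Soffer \cite{CS}.

Kumar and Sundaresan \cite{KS} developed the corresponding static theory for the R\'enyi entropy $H_\alpha(q)=\frac1{1-\alpha}\log\int q^\alpha$. They treat its maximizers as forward projections with respect to the relative $\alpha$-entropy
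\[
\I_\alpha(q,r)=\frac{\alpha}{1-\alpha}\log\int q\,r^{\alpha-1}-\frac1{1-\alpha}\log\int q^\alpha+\log\int r^\alpha ,
\]
and they show that projections on linear families are power laws. In their introduction they point out what is lacking if this is to account for the power laws seen in nature: an understanding of dynamics that produce them at large times. The heavy-tailed case $\alpha<1$ is the one of most interest here.

There is a direct candidate for such dynamics. Keep the collisions, and give each colliding pair the joint law of largest \emph{R\'enyi} entropy with the current marginals. This is a forward $\I_\alpha$-projection on a family with specified marginals, a constraint singled out in \cite[Secs.~V and VII]{KS}. Boltzmann's argument carries over. Mass and energy are conserved, R\'enyi entropy increases, and among isotropic unimodal densities of given energy there is exactly one stationary state, the entropy maximizer. One would expect the gas to converge to it.

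We show that typically it does not, and we identify what happens instead. All our results assume $d/(d+1)<\alpha<1$, a collision rule as in Definition \ref{def:rule}, and an initial law that is isotropic and unimodal with finite energy. Put $\nu=\frac{2}{1-\alpha}-2d$. As $\alpha$ varies, $\nu$ takes every value in $(2,\infty)$.
\begin{itemize}
\item Every initial density converges weakly to $m\delta_0+(1-m)G$, where $G$ is a Student-t law with $\nu$ degrees of freedom and $0\le m<1$ (Theorem \ref{thm:limit}). We call $m$ the \emph{condensed mass}.

\item The densities with $m>0$ form an open and dense set in the weighted $L^1$ metric. They include mixtures of two Gaussians, and every $m\in(0,1)$ arises from a smooth bounded density (Theorem \ref{thm:generic}).

\item Every one of these limits is Lyapunov stable, although those with $m>0$ are not even local maximizers of the entropy. Near a Student-t law, densities below an explicit height have $m=0$ and obey a uniform local limit theorem (Theorem \ref{thm:stable}).

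\item Relative $\alpha$-entropy measures how much mass can condense. If the initial pair law is within relative $\alpha$-entropy $\tau$ of the maximizer, then $m\le 1-e^{-2\tau/(\nu-2)}$. The bound is sharp for every $\tau$ and every collision rule (Theorem \ref{thm:sharp}).
\end{itemize}
In this model, then, the maximum R\'enyi entropy principle predicts the correct tail exponent but generically the wrong limit law.

The mechanism is evaporative cooling, an idea from atomic physics \cite{Hess}. For $\alpha<1$, particles in a narrow peak of the density collide mostly with each other. The rest of the gas removes mass from the peak at every step, and this might be expected to destroy it. But collisions inside the peak keep rebuilding a tail, and the particles removed are mainly tail particles, whose energy is far above the average in the peak. So the peak contracts much faster than it loses mass. Lemma \ref{lem:step} and Theorem \ref{thm:persist} make this precise, and they are the core of the paper.

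We now describe related work. Alternating an entropy-preserving motion with entropy maximization is the Ehrenfests' coarse-graining; see Gorban et al.\ \cite{GKOT}, and see Chliamovitch et al.\ \cite{CMC} for maximum entropy closures in kinetic theory. Maximum R\'enyi entropy couplings on finite alphabets are studied by Bertrand \cite{Ber}. The closest earlier work is that of Lima, Silva and Plastino \cite{LSP}. They postulate a deformed product in Boltzmann's collision term, prove an $H$-theorem for Tsallis entropy, and identify the power-law equilibria. Their closure differs from ours, and we make no claim about their equation. Our results do show that facts of this kind are not enough to infer convergence to the maximizer. For the fast diffusion equation, in contrast, entropy methods do give convergence to the power-law profile \cite{DD}.

There is also a literature on central limit theorems with R\'enyi entropy maximizers as limits. Umarov, Tsallis and Steinberg \cite{UTS} proposed one, and Hilhorst \cite{Hil} showed that the transform used in its proof is not invertible. Vignat and Plastino \cite{VP} obtain such limits from scale mixtures, and Bagci and Oikonomou \cite{BO} from feedback. Johnson and Vignat \cite{JV} construct a modified addition that preserves the maximizers. Finally, condensation is known for the Boltzmann equation of bosons \cite{Lu,EV}. There the entropy maximizer itself has an atom at low temperature. Here the maximizer never has one.

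Section \ref{sec:model} defines the model, and Section \ref{sec:H} contains its $H$-theorem. Section \ref{sec:evap} proves the evaporation estimates. These give convergence and stability in Section \ref{sec:limit}, and condensation in Section \ref{sec:cond}. Section \ref{sec:end} lists open questions. Two preliminary lemmas are proved in the Appendix.

\section{The Collision Dynamics}\label{sec:model}

Fix $d\ge1$ and $d/(d+1)<\alpha<1$, and put
\[
s:=\frac1{1-\alpha}>d+1,\qquad \nu:=2(s-d)>2 .
\]
Points of $\R^{2d}$ are written $z=(x,y)$, and $\B_\rho$ is the centered ball of radius $\rho$ in $\R^d$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\U$ be the set of probability measures
\[
P=\theta\,\delta_0+p(x)\,dx
\]
on $\R^d$ such that $p$ is a nonincreasing function of $|x|$ and the \emph{energy} $v(P):=\int|x|^2dP$ is finite. We write $\theta(P)$ for the mass of the atom. Our interest is in the set $\D\subset\U$ of measures without an atom; atoms are allowed so that we can take limits.

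Let $\U_V:=\{P\in\U: v(P)\le V\}$. On this set $p(x)\le C\min\{|x|^{-d},|x|^{-d-2}\}$. By Helly's theorem and dominated convergence, $\U_V$ is weakly compact, and $P^{(k)}\to P$ weakly in $\U_V$ if and only if $p^{(k)}\to p$ almost everywhere. Convergence of measures will mean weak convergence, and $\dist$ is a metric for it.

\begin{definition}[Pair entropy]
For $P\in\U$, call a function $q\ge0$ on $\R^{2d}$ \emph{admissible} if both of its marginals are at most $p$. Define
\[
S(P):=\sup\Big\{\int q^\alpha\,dz : q \text{ admissible}\Big\}.
\]
\end{definition}

Note that $S(P)>0$ unless $P=\delta_0$.

\begin{lemma}\label{lem:pair}
Let $P\in\U_V$.
\begin{itemize}
\item[a)] (\emph{Existence}). $S(P)$ is finite and is attained by a unique $q_P$. Both marginals of $q_P$ equal $p$.

\item[b)] (\emph{Power-law form}). There is a function $f=f_P:\R^d\to[0,\infty]$, nondecreasing in $|x|$, such that
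\begin{equation}\label{eq:form}
q_P(x,y)=(f(x)+f(y))^{-s}.
\end{equation}
Conversely, a function of this form with marginals $p$ equals $q_P$.

\item[c)] (\emph{Decay}). $q_P(z)\le C|z|^{-2d-2}$, where $C$ depends only on $\alpha$, $d$ and $V$.

\item[d)] (\emph{Continuity}). Put $Q_P:=\theta(P)\delta_{(0,0)}+q_P\,dz$. If $P^{(k)}\to P$ in $\U_V$, then $f_{P^{(k)}}\to f_P$ almost everywhere, $Q_{P^{(k)}}\to Q_P$, and $S(P^{(k)})\to S(P)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:pair}.
\end{IEEEproof}

For $P\in\D$, the law $Q_P$ maximizes $H_\alpha$ on the linear family of laws with both marginals $P$. In the language of \cite[Sec.~V]{KS}, it is the forward $\I_\alpha$-projection of Lebesgue measure on that family.

\begin{definition}[Collision rule]\label{def:rule}
A \emph{collision rule} is a random orthogonal map
\[
O(x,y)=(Ax+By,\;A'x+B'y)
\]
of $\R^{2d}$ with the following properties.
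\begin{itemize}
\item (\emph{Isotropy}). For every orthogonal $d\times d$ matrix $U$, conjugation by $(x,y)\mapsto(Ux,Uy)$ preserves the law of $O$.
\item (\emph{Nondegeneracy}). Almost surely $A\ne0$ and $B\ne0$.
\end{itemize}
\end{definition}

Fix a collision rule. Draw a pair from $Q_P$, apply an independent copy of $O$, and choose one of the two outputs by a fair coin. Let $TP$ be the law of the result. Thus $TP=\theta(P)\delta_0+\G q_P\,du$, where
\begin{equation}\label{eq:gain}
\G h(u):=\frac12\,\Ex\int\big[h(O^{-1}(u,w))+h(O^{-1}(w,u))\big]\,dw .
\end{equation}
We study the orbit $P_n=T^nP$, and write $p_n$ for the density of its absolutely continuous part.

\begin{example}
The following are collision rules.
\begin{itemize}
\item[(a)] (\emph{Normalized sums}). $O(x,y)=(x+y,x-y)/\sqrt2$. Here $P_n$ is the law of $2^{-n/2}(X_1+\dots+X_{2^n})$, where each $X_i$ has law $P$ and the sums over the two halves of each dyadic block are coupled with maximum R\'enyi entropy.
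\item[(b)] (\emph{Kac's rotations}). $O(x,y)=(x\cos\phi+y\sin\phi,\,-x\sin\phi+y\cos\phi)$, where the random angle $\phi$ is almost surely not a multiple of $\pi/2$.
\item[(c)] (\emph{Isotropic elastic scattering}). For $d\ge2$, the outputs are $\frac12(x+y)\pm\frac12U(x-y)$, where $U$ is a Haar distributed orthogonal matrix.
\end{itemize}
\end{example}

We record two consequences of nondegeneracy. By orthogonality, $A'$ and $B'$ have the same Frobenius norms as $B$ and $A$, so they too are nonzero. Next, choose a unit vector $e$ with $A^Te\ne0$ and $B^Te\ne0$. Since $|A^Te|^2+|B^Te|^2=1$, the unit vectors $x_0$ and $y_0$ in these two directions satisfy
\begin{equation}\label{eq:spread}
|Ax_0+By_0|\ge|A^Te|+|B^Te|>1 .
\end{equation}

\begin{lemma}\label{lem:T}
$T$ maps $\U_V$ continuously into itself, and it preserves $\theta$ and $v$. It maps bounded densities to bounded densities. For $0\le t\le1$,
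\begin{equation}\label{eq:homog}
T(t\delta_0+(1-t)P)=t\delta_0+(1-t)TP .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:T}.
\end{IEEEproof}

In particular, no atom forms in finite time.

\section{Equilibria and the $H$-Theorem}\label{sec:H}

Let $G_\sigma$ be the Student-t law with density
\[
g_\sigma(x)\propto(\sigma^2+|x|^2)^{-(\nu+d)/2}.
\]
By an \emph{equilibrium} we mean a measure $E=\theta\delta_0+(1-\theta)G_\sigma$ with $0\le\theta<1$ and $\sigma>0$. The marginals of $(\sigma^2+|z|^2)^{-s}$ are proportional to $g_\sigma$. Lemma \ref{lem:pair}-b) therefore gives
\begin{equation}\label{eq:eqm}
f_E(x)=a+b|x|^2,\qquad q_E(z)=(2a+b|z|^2)^{-s}
\end{equation}
for some $a,b>0$. As $q_E$ is radial, $TE=E$. By scaling,
\begin{equation}\label{eq:scale}
S(E)=(1-\theta)^\alpha\sigma^{2d(1-\alpha)}S(G_1),\qquad v(E)=(1-\theta)\sigma^2v(G_1).
\end{equation}
So \emph{an equilibrium is determined by $\theta$ and $S$}. If $G$ is the Student-t law with the same energy as $E$, then (\ref{eq:scale}) gives
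\begin{equation}\label{eq:ratio}
S(E)=(1-\theta)^{(1-\alpha)(\nu-2)/2}\,S(G).
\end{equation}

\begin{proposition}\label{prop:H}
Let $P\in\U$ and $P\ne\delta_0$.
\begin{itemize}
\item[(a)] $S(TP)\ge S(P)$, with equality if and only if $P$ is an equilibrium.
\item[(b)] If $E$ is an equilibrium with $\theta(P)\ge\theta(E)$ and $v(P)\le v(E)$, then $S(P)\le S(E)$, with equality only if $P=E$.
\end{itemize}
\end{proposition}

\begin{remark}
By (b), $G_\sigma$ is the unique maximizer of $S$ at its energy. By (a), it is also the only fixed point of $T$ in $\D$ at that energy.
\end{remark}

\begin{IEEEproof}
(a) Let $\bar q$ be the symmetrization of $\Ex[q_P\circ O^{-1}]$ in its two arguments. It is admissible for $TP$, so Jensen's inequality gives
\[
S(TP)\ge\int\bar q^{\,\alpha}\ge\int q_P^\alpha=S(P).
\]
Suppose equality holds. Then $\bar q=q_{TP}$, and by strict concavity $q_P\circ O^{-1}=\bar q$ almost everywhere, for almost every $O$. Fix one such $O$ with $A,B\ne0$. With $f=f_P$ and $h=f_{TP}$,
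\begin{equation}\label{eq:fe}
f(x)+f(y)=h(Ax+By)+h(A'x+B'y)\quad\text{a.e.}
\end{equation}
The sets where $f$ and $h$ are finite are balls of radii $R,R'\in(0,\infty]$. Up to null sets, $O$ maps $\B_R\times\B_R$ onto $\B_{R'}\times\B_{R'}$. Comparing volumes gives $R=R'$, and then (\ref{eq:spread}) forces $R=\infty$. Hence $f$ and $h$ are locally bounded.

Convolving (\ref{eq:fe}) with a smooth, compactly supported, radial kernel on $\R^{2d}$ gives the same equation for radial mollifications of $f$ and $h$. Suppose first, then, that $f$ and $h$ are smooth. Differentiating in $x$ and in $y$ yields
\[
A^T\nabla^2h(u)B+A'^{\,T}\nabla^2h(w)B'=0\quad\text{for all }u,w .
\]
Thus $\partial_\xi\partial_\eta h$ is constant for some nonzero vectors $\xi,\eta$. If $d=1$, the even function $h$ is $a+bu^2$. If $d\ge2$, write $h(u)=F(|u|^2)$, so that
\[
2F'(|u|^2)\,\xi\cdot\eta+4F''(|u|^2)(\xi\cdot u)(\eta\cdot u)
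\]
is constant. The product $(\xi\cdot u)(\eta\cdot u)$ is not constant on any sphere, so $F''=0$. In both cases $h=a+b|\cdot|^2$, and (\ref{eq:fe}) gives $f=h$. This form persists when the mollification is removed. Since $q_P$ is integrable and $s>d$, we have $a,b>0$. So $P$ is an equilibrium.

(b) By concavity and (\ref{eq:eqm}),
\[
\int q_P^\alpha\le\int q_E^\alpha+\alpha\int(2a+b|z|^2)(q_P-q_E)\le\int q_E^\alpha .
\]
The first inequality is strict unless $q_P=q_E$.
\end{IEEEproof}

\section{Evaporation of a Narrow Peak}\label{sec:evap}

In this section we fix $V$ and an equilibrium $E\in\U_V$. A measure close to $E$ may have a tall narrow peak at the origin. Our aim is to show that the peak keeps almost all of its mass for as long as the orbit stays near $E$.

The first lemma says that a collision erases every trace of the peak from the bounded part of the pair density.

\begin{lemma}\label{lem:low}
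Let $\Lambda>0$. The marginals of $\min\{q_P,\Lambda\}$ are bounded uniformly over $P\in\U_V$. If $P^{(k)}\to E$ in $\U_V$, then
\[
\G\min\{q_{P^{(k)}},\Lambda\}\to\G\min\{q_E,\Lambda\}\quad\text{uniformly on }\R^d .
\]
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:pair}-c), $\min\{q_P,\Lambda\}\le C(1+|z|)^{-2d-2}$. This gives the first claim.

Let $h_k=|\min\{q_{P^{(k)}},\Lambda\}-\min\{q_E,\Lambda\}|$. The radially monotone functions $f_{P^{(k)}}$ converge almost everywhere to the continuous function $f_E$, hence uniformly on compact subsets of $\R^d\setminus\{0\}$. Together with the decay bound, this shows that for each $\delta>0$,
\[
\epsilon_k(\delta):=\sup\{h_k(x,y):|x|\ge\delta,\ |y|\ge\delta\}\to0 .
\]
The point $O^{-1}(u,w)=(A^Tu+A'^{\,T}w,\,B^Tu+B'^{\,T}w)$ has norm at least $|w|$. For fixed $u$, the set of $w$ for which its first component lies in $\B_\delta$ is contained in a slab of width $2\delta/\|A'\|$, where $\|\cdot\|$ is the operator norm. The same holds for the second component with $B'$. So for all $L\ge1$ and all $u$,
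\[
\int h_k(O^{-1}(u,w))\,dw\le \frac{C}{L^{d+2}}+CL^d\epsilon_k(\delta)+CL^{d-1}\min\Big\{L,\frac{\delta}{\|A'\|}+\frac{\delta}{\|B'\|}\Big\}.
\]
Take expectations, and let $k\to\infty$, $\delta\to0$ and $L\to\infty$, in this order. The other term of (\ref{eq:gain}) is handled in the same way, with $A,B$ in place of $A',B'$.
\end{IEEEproof}

Let $g$ be the density of the absolutely continuous part of $E$. Fix a height $K$ with
\begin{equation}\label{eq:K}
g(0)<K<2^{(\nu+d)/2}g(0).
\end{equation}
Let $\xi$ be uniform on the unit sphere of $\R^d$ and $\eta$ uniform on $\B_1$, with $\xi,\eta,O$ independent. By (\ref{eq:spread}), $|A\xi+B\eta|>1$ with positive probability. We can therefore fix $\gamma\ge2$, depending only on $\alpha$, $d$ and the collision rule, such that
\begin{equation}\label{eq:gamma}
\Ex|A\xi+B\eta|^\gamma\ge2^{s+3}.
\end{equation}

The \emph{peak} of $P$ is the measure $\theta(P)\delta_0+(p-K)_+dx$. Let $\rho(P)$ be the radius of the ball $\{p>K\}$, or $0$ if that set is null. The mass, the energy and the $\gamma$th moment of the peak are
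\[
\mu(P):=\theta(P)+\int(p-K)_+,\qquad e(P):=\int|x|^2(p-K)_+,\qquad M(P):=\int|x|^\gamma(p-K)_+ .
\]
Since the peak has mass at most one,
\begin{equation}\label{eq:mom}
e^{\gamma/2}\le M\le\rho^\gamma .
\end{equation}
The function $\mu(P)=1-\int\min\{p,K\}$ is continuous on $\U_V$, and $\mu(P)=\theta(P)$ whenever $p\le K$. Also, $\rho(P)\to0$ as $P\to E$, because $g<K$.

\begin{lemma}[One collision]\label{lem:step}
There are a neighborhood $\N$ of $E$ in $\U_V\setminus\{\delta_0\}$, on which $\rho\le1$, and constants $c,C$ such that every $P\in\N$ satisfies
\begin{align}
0\le\mu(P)-\mu(TP)&\le C\rho(P)^d,\label{eq:mass}\\
e(P)-e(TP)&\ge c\,\rho(TP)^{d+2},\label{eq:energy}\\
M(TP)&\ge2M(P)-C\rho(P)^{\gamma+d}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Splitting the pair density}: Put $\Phi_P(t):=\int(t+f_P(y))^{-s}dy$. By (\ref{eq:eqm}), $\Phi_E(t)$ is proportional to $(t+a)^{-(\nu+d)/2}$, and $\Phi_E(a)=g(0)$. In view of (\ref{eq:K}), we can choose $\lambda\in(0,a)$ with $\Phi_E(\lambda)>K$. Set
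\[
\Lambda=\lambda^{-s},\qquad q^{\lo}=\min\{q_P,\Lambda\},\qquad q^{\hi}=(q_P-\Lambda)_+ .
\]
Let $p^{\lo}$ and $p^{\hi}$ be the marginals of these two parts. Let $K'$ be the bound on $p^{\lo}$ given by Lemma \ref{lem:low}, and put $\kappa=(K-g(0))/2$.

Since $q_E<\Lambda$, we have $\G\min\{q_E,\Lambda\}=g$. By Lemma \ref{lem:pair}-d), Fatou's lemma and Lemma \ref{lem:low}, there is a neighborhood $\N$ of $E$ on which
\begin{equation}\label{eq:N}
\rho(P)\le1,\qquad\Phi_P(\lambda)\ge K,\qquad\G q^{\lo}\le K-\kappa .
\end{equation}
Fix $P\in\N$, and write $f=f_P$ and $\rho=\rho(P)$.

If $f(x)\ge\lambda$, then $p^{\hi}(x)=0$. If $f(x)<\lambda$, then $q^{\lo}(x,y)\ge(\lambda+f(y))^{-s}$ for all $y$, and so $p^{\lo}(x)\ge K$. Together with $p^{\lo}\le K'$, this gives
\begin{equation}\label{eq:in}
(p-K)_+-K'1_{\B_\rho}\;\le\;p^{\hi}\;\le\;(p-K)_+ .
\end{equation}
In particular, $q^{\hi}$ vanishes outside $\B_\rho\times\B_\rho$. Hence $r:=\G q^{\hi}$ vanishes outside $\B_{\sqrt2\rho}$. Since $O$ is orthogonal, $r$ has the same mass and the same energy as $p^{\hi}$.

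The density $\tilde p$ of $TP$ is $r+\G q^{\lo}$, so $r\le\tilde p\le r+K-\kappa$ by (\ref{eq:N}). Consequently
\begin{equation}\label{eq:out}
r-K1_{\B_{\sqrt2\rho}}\;\le\;(\tilde p-K)_+\;\le\;r-\kappa1_{\B_{\rho(TP)}} .
\end{equation}

\emph{Mass and energy}: Integrating (\ref{eq:in}) and (\ref{eq:out}) gives (\ref{eq:mass}). Integrating their upper bounds against $|x|^2$ gives (\ref{eq:energy}).

\emph{Growth of the tail}: For $|y|\le|x|$, monotonicity of $f$ gives
\[
2^{-s}f(x)^{-s}\le q_P(x,y)\le f(x)^{-s}.
\]
Let $W=\{(x,y):|y|\le|x|\le\rho\}$ and $J=\int_W|x|^\gamma f(x)^{-s}dz$. The lower bound shows that $J$ is finite. By (\ref{eq:in}), the upper bound and the symmetry of $q^{\hi}$,
\[
M(P)\le\int\max\{|x|,|y|\}^\gamma q^{\hi}\,dz+C\rho^{\gamma+d}\le2J+C\rho^{\gamma+d}.
\]
On the other hand,
\begin{align*}
\int|u|^\gamma r(u)\,du&\ge\frac12\,\Ex\int_W|Ax+By|^\gamma\big(2^{-s}f(x)^{-s}-\Lambda\big)\,dz\\
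&\ge2^{-s-1}J\;\Ex|A\xi+B\eta|^\gamma-C\rho^{\gamma+2d}\\
&\ge4J-C\rho^{\gamma+d}.
\end{align*}
The second line uses the substitution $x=|x|\xi$, $y=|x|\eta$. The third uses (\ref{eq:gamma}) and $\rho\le1$. These two estimates and the lower bound in (\ref{eq:out}) give (\ref{eq:tail}).
\end{IEEEproof}

Inequalities (\ref{eq:mass}) and (\ref{eq:energy}) alone would allow the whole peak to evaporate slowly through a very small ball. Inequality (\ref{eq:tail}) rules this out.

\begin{theorem}[Persistence of the peak]\label{thm:persist}
Let $\beta=\gamma/(\gamma+d)$. There are $C,\epsilon_0>0$ with the following property. For every $N\ge0$, if $P_0,\dots,P_N$ are consecutive points of an orbit and all lie in $\N$, then
\begin{equation}\label{eq:sum}
\sum_{n=0}^{N+1}\rho(P_n)^d+\sum_{n=0}^{N}e(P_n)^{d\beta/2}\le C\rho(P_0)^{\epsilon_0}.
\end{equation}
In particular, $0\le\mu(P_0)-\mu(P_{N+1})\le C\rho(P_0)^{\epsilon_0}$.
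\end{theorem}

\begin{IEEEproof}
Write $\rho_n,e_n,M_n$ for the values at $P_n$. Let $X$ and $Y$ be the first and second sums in (\ref{eq:sum}), and put $t=d/(\gamma+d)$, so that $\gamma t=d\beta$. By (\ref{eq:tail}) and the subadditivity of $u\mapsto u^t$,
\[
2^tM_n^t\le M_{n+1}^t+C\rho_n^d,\qquad0\le n\le N .
\]
Summing gives $(2^t-1)\sum_{n\le N}M_n^t\le M_{N+1}^t+CX$. By (\ref{eq:mom}),
\begin{equation}\label{eq:Y}
Y\le C_1\big(X+\rho_{N+1}^{d\beta}\big).
\end{equation}

Choose $\delta>0$ with $C_1\delta^{d/2}=\frac12$, and consider $0\le n\le N$. If $\rho_{n+1}^2\le\delta e_n^\beta$, then
\[
\rho_{n+1}^d\le\delta^{d/2}e_n^{d\beta/2}.
\]
Otherwise $\rho_{n+1}>0$, so $e_n>0$ by (\ref{eq:energy}). In that case (\ref{eq:energy}) and the concavity of $u\mapsto u^{1-\beta}$ give
\[
\rho_{n+1}^d\le\frac{\rho_{n+1}^{d+2}}{\delta e_n^\beta}\le C\,\frac{e_n-e_{n+1}}{e_n^\beta}\le C\big(e_n^{1-\beta}-e_{n+1}^{1-\beta}\big).
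\]
The sequence $(e_n)$ is nonincreasing. Summing over $n$ and using (\ref{eq:Y}), we get
\[
X\le\rho_0^d+\tfrac12\big(X+\rho_{N+1}^{d\beta}\big)+Ce_0^{1-\beta}.
\]
Finally, $e_0\le\rho_0^2\le1$, and $\rho_{N+1}^{d+2}\le Ce_0$ by (\ref{eq:energy}). This proves (\ref{eq:sum}) with $\epsilon_0=\min\{2(1-\beta),\,2d\beta/(d+2)\}$. The last claim follows from (\ref{eq:mass}).
\end{IEEEproof}

We shall mostly use the following consequence.

\begin{corollary}\label{cor:exit}
Let $P^{(k)}\to E$ in $\U_V$, and suppose that $\sup_n\dist(T^nP^{(k)},E)$ does not tend to $0$. Then, along a subsequence and for suitable times $n_k$, the measures $T^{n_k}P^{(k)}$ converge to some $P'$ with
\[
P'\ne E,\qquad\theta(P')=\theta(E),\qquad S(P')\ge S(E).
\]
\end{corollary}

\begin{IEEEproof}
Choose $\epsilon>0$ so small that the closed $\epsilon$-ball around $E$ in $\U_V$ lies in $\N$ and infinitely many of the orbits leave it. Let $n_k$ be the first exit time. By compactness we may assume $T^{n_k}P^{(k)}\to P'$. Then $\dist(P',E)\ge\epsilon$, and $S(P')\ge S(E)$ because $S$ is continuous and nondecreasing along orbits.

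Since $\rho(P^{(k)})\to0$, Theorem \ref{thm:persist} with $N=n_k-1$ gives
\[
\rho(T^{n_k}P^{(k)})\to0,\qquad\mu(T^{n_k}P^{(k)})\to\mu(E).
\]
The first limit shows that the density of $P'$ is at most $K$. Hence $\theta(P')=\mu(P')=\mu(E)=\theta(E)$.
\end{IEEEproof}

\section{Convergence and Stability}\label{sec:limit}

The $H$-theorem confines the limit points of an orbit to a curve of equilibria of equal entropy. Corollary \ref{cor:exit} prevents any drift along this curve.

\begin{theorem}[The limit law]\label{thm:limit}
For every $P\in\U\setminus\{\delta_0\}$ there are $m=m(P)\in[0,1)$ and $\sigma>0$ such that
\[
P_n\to E_P:=m\delta_0+(1-m)G_\sigma .
\]
The densities $p_n$ converge to $(1-m)g_\sigma$ uniformly outside every neighborhood of the origin. Moreover, $S(E_P)\ge S(P)$ and $v(E_P)\le v(P)$.
\end{theorem}

\begin{IEEEproof}
The orbit lies in the compact set $\U_V$ with $V=v(P)$, and $S(P_n)$ increases to a finite limit $S_\infty>0$. By continuity, every limit point $E$ of the orbit satisfies $S(TE)=S(E)=S_\infty$. By Proposition \ref{prop:H}-(a), it is an equilibrium.

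Let $P_{j_k}\to E$, and suppose that the whole orbit does not converge to $E$. Corollary \ref{cor:exit}, applied to $P^{(k)}=P_{j_k}$, gives a second limit point $P'\ne E$ with $\theta(P')=\theta(E)$. But $P'$ and $E$ are then equilibria with the same $\theta$ and the same $S$, so they coincide. This contradiction proves convergence.

The statement on densities follows from their monotonicity and the continuity of the limit. The last inequality is the lower semicontinuity of the energy.
\end{IEEEproof}

If an entire orbit lies in a neighborhood $\N$ of Lemma \ref{lem:step}, then $\rho(P_n)\to0$ by (\ref{eq:sum}). The density of $E_P$ is then at most $K$, and (\ref{eq:mass}) gives
\begin{equation}\label{eq:inf}
\mu(P_n)\downarrow m(P).
\end{equation}

In the next theorem $W_2$ is the quadratic Wasserstein distance. Convergence in $W_2$ is equivalent to weak convergence together with convergence of the energy.

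\begin{theorem}[Stability]\label{thm:stable}
\begin{itemize}
\item[(a)] Let $E$ be any equilibrium. If $P^{(k)}\in\U$ and $W_2(P^{(k)},E)\to0$, then $\sup_nW_2(T^nP^{(k)},E)\to0$.
\item[(b)] Let $\sigma>0$ and $K<2^{(\nu+d)/2}g_\sigma(0)$. There is a $\delta>0$ with the following property. If $P\in\D$, $p\le K$ and $W_2(P,G_\sigma)<\delta$, then $m(P)=0$, and $p_n$ converges uniformly on $\R^d$ to a Student-t density $g_{\sigma'}$.
\end{itemize}
\end{theorem}

\begin{remark}
If $\theta(E)>0$, then by (\ref{eq:ratio}) the entropy can be raised, at fixed energy, by reducing the atom slightly. The stability of such an $E$ therefore cannot be deduced from the $H$-theorem alone.
\end{remark}

\begin{IEEEproof}
(a) Work in $\U_V$ with $V=v(E)+1$. Since $T$ preserves energy, it suffices to prove the statement with $\dist$ in place of the second $W_2$. If this fails, Corollary \ref{cor:exit} gives $P'\ne E$ with $\theta(P')=\theta(E)$ and $S(P')\ge S(E)$. Also $v(P')\le\lim_kv(P^{(k)})=v(E)$. This contradicts Proposition \ref{prop:H}-(b).

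(b) We may assume $K>g_\sigma(0)$. Use this $K$ in Section \ref{sec:evap}, with $E=G_\sigma$ and $V=v(E)+1$. By (a), the orbit stays in $\N$ if $\delta$ is small. Since $\mu(P)=0$, (\ref{eq:inf}) gives $m(P)=0$ and $p_n\le K$ for all $n$. So $E_P=G_{\sigma'}$ for some $\sigma'$.

By (\ref{eq:in}), $q_{P_n}\le\Lambda$ for all $n$, and hence $q_{E_P}\le\Lambda$. Lemma \ref{lem:low}, applied at the equilibrium $E_P$, now shows that $p_{n+1}=\G q_{P_n}\to g_{\sigma'}$ uniformly.
\end{IEEEproof}

For normalized sums, part (b) is a local central limit theorem with a Student-t limit.

\section{Condensation}\label{sec:cond}

So far we have followed a peak only near one equilibrium. We now show that its mass also survives any later excursions of the orbit.

\begin{theorem}[Lower semicontinuity of the condensed mass]\label{thm:lsc}
If $P^{(k)}\to P$ in $\U_V\setminus\{\delta_0\}$, then $\liminf_km(P^{(k)})\ge m(P)$.
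\end{theorem}

\begin{IEEEproof}
Passing to a subsequence, assume that $m(P^{(k)})$ converges to its lower limit $m_*$. Let
\[
Z:=\bigcap_{j\ge1}\overline{\{T^nP^{(k)}:n\ge0,\ k\ge j\}},\qquad Z':=\{R\in Z:\theta(R)\ge m(P)\}.
\]
The set $Z$ is compact, $TZ\subset Z$ and $P\in Z$. Hence $E_P\in Z'$. The function $\theta$ is upper semicontinuous and is preserved by $T$, so $Z'$ is compact and $TZ'\subset Z'$.

The maximum of $S$ on $Z'$ is therefore attained, and it is positive. By Proposition \ref{prop:H}-(a), every maximizer is an equilibrium. Let $E$ be one. Along a further subsequence there are times $j_k$ with $R^{(k)}:=T^{j_k}P^{(k)}\to E$.

We claim that $\sup_n\dist(T^nR^{(k)},E)\to0$. If not, Corollary \ref{cor:exit} gives $P'\in Z$ with $P'\ne E$, $\theta(P')=\theta(E)$ and $S(P')\ge S(E)$. Then $P'$ also maximizes $S$ on $Z'$. It is thus an equilibrium with the same $\theta$ and $S$ as $E$, which is impossible.

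It follows that $E_{P^{(k)}}\to E$. Since $S(E_{P^{(k)}})\to S(E)>0$, (\ref{eq:scale}) shows that the scales of these equilibria are bounded below. Their densities are then uniformly bounded. So for every open ball $\B_\delta$,
\[
\theta(E)\le\liminf_kE_{P^{(k)}}(\B_\delta)\le m_*+C\delta^d .
\]
Letting $\delta\to0$ gives $m(P)\le\theta(E)\le m_*$.
\end{IEEEproof}

We can now state the main result. Give $\D$ the metric $\int(1+|x|^2)|p-\tilde p|\,dx$. Let $N_w$ be the centered Gaussian law with covariance $w^2I$, and let $N_0=\delta_0$.

\begin{theorem}[Condensation is generic]\label{thm:generic}
\begin{itemize}
\item[(a)] The set $\{P\in\D:m(P)>0\}$ is open and dense in $\D$. For every $P\in\D$ and $0<t<1$,
\begin{equation}\label{eq:spike}
\liminf_{w\downarrow0}\,m\big(tN_w+(1-t)P\big)\ge t+(1-t)m(P).
\end{equation}
\item[(b)] Every number in $(0,1)$ equals $m(P)$ for some $P\in\D$ with a smooth bounded density.
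\item[(c)] If $P\in\D$ and $m(P)>0$, then $\|p_n\|_\infty\ge c\,n^{1+d/\gamma}$ for all $n$. Here $\gamma$ is as in (\ref{eq:gamma}), and $c>0$ depends on $P$.
\end{itemize}
\end{theorem}

\begin{remark}
Taking $P=N_1$ in (\ref{eq:spike}) shows that a mixture of two Gaussians of sufficiently different widths condenses. Taking $P=G_\sigma$ and $t$ small shows that condensing densities lie arbitrarily close to the entropy maximizer. So the maximizer is stable but not asymptotically stable, and Theorem \ref{thm:stable}-(b) fails without a bound on the height.
\end{remark}

\begin{IEEEproof}
(a) A convergent sequence in $\D$ converges weakly and has bounded energy. Openness therefore follows from Theorem \ref{thm:lsc}. As $w\downarrow0$, the measure $tN_w+(1-t)P$ converges with bounded energy to $t\delta_0+(1-t)P$. By (\ref{eq:homog}), the condensed mass of this limit is $t+(1-t)m(P)$. Theorem \ref{thm:lsc} now gives (\ref{eq:spike}). Density follows on choosing first $t$ and then $w$ small.

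(b) Fix $m_0\in(0,1)$. Let $\N$ be the neighborhood of Lemma \ref{lem:step} for $E=m_0\delta_0+(1-m_0)G_1$ and $V=v(E)+1$. Put
\begin{equation}\label{eq:family}
P^{t,w}:=tN_w+(1-t)G_1 .
\end{equation}
By Theorem \ref{thm:stable}-(a), there is a $\delta>0$ such that the orbit of $P^{t,w}$ stays in $\N$ whenever $|t-m_0|\le\delta$ and $0\le w\le\delta$.

On this rectangle, (\ref{eq:inf}) expresses $m(P^{t,w})$ as an infimum of continuous functions, so it is upper semicontinuous. By Theorem \ref{thm:lsc} it is continuous. At $w=0$ it equals $t$. Hence, for small $w>0$, it is below $m_0$ at $t=m_0-\delta$ and above $m_0$ at $t=m_0+\delta$. It takes the value $m_0$ in between.

(c) From some time on, the orbit lies in the neighborhood $\N$ of $E_P$. From then on $e(P_n)$ is nonincreasing, and $\sum_ne(P_n)^{d\beta/2}<\infty$ by (\ref{eq:sum}). Hence $e(P_n)^{d/2}\le Cn^{-1/\beta}$ for large $n$.

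By (\ref{eq:inf}), the function $(p_n-K)_+$ has mass at least $m=m(P)$. By Markov's inequality, mass at least $m/2$ lies within distance $(2e(P_n)/m)^{1/2}$ of the origin. So
\[
\|p_n\|_\infty\ge c\,e(P_n)^{-d/2}\ge c\,n^{1/\beta},
\]
and $1/\beta=1+d/\gamma$. Decreasing $c$ covers the finitely many earlier times.
\end{IEEEproof}

Finally, we determine how much mass can condense. For $P\in\D$, let $G$ be the Student-t law $G_\sigma$ of the same energy, and put
\[
\Delta(P):=\I_\alpha(q_P,q_G).
\]
This is the relative $\alpha$-entropy of the initial pair law with respect to the entropy maximizer.

\begin{theorem}[Relative $\alpha$-entropy and the condensed mass]\label{thm:sharp}
For every $\tau\ge0$,
\[
\sup\{m(P):P\in\D,\ \Delta(P)\le\tau\}=1-\exp\Big(-\frac{2\tau}{\nu-2}\Big).
\]
\end{theorem}

\begin{IEEEproof}
The function $q_G^{\alpha-1}$ is affine in $|z|^2$, and $q_P$ and $q_G$ have the same mass and energy. So $\int q_Pq_G^{\alpha-1}=\int q_G^\alpha$. As in \cite[Lemma~2-e)]{KS}, this gives
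\begin{equation}\label{eq:Delta}
\Delta(P)=\frac1{1-\alpha}\log\frac{S(G)}{S(P)} .
\end{equation}
The entropy of a Student-t law increases with its energy, and $v(E_P)\le v(G)$. By Theorem \ref{thm:limit} and (\ref{eq:ratio}),
\[
S(P)\le S(E_P)\le(1-m(P))^{(1-\alpha)(\nu-2)/2}S(G).
\]
With (\ref{eq:Delta}), this proves the upper bound and settles the case $\tau=0$.

For the lower bound, let $0<t<1-e^{-2\tau/(\nu-2)}$ and take $P^{t,w}$ from (\ref{eq:family}). By (\ref{eq:Delta}), (\ref{eq:ratio}) and the continuity of $S$,
\[
\lim_{w\downarrow0}\Delta(P^{t,w})=\frac{\nu-2}2\log\frac1{1-t}<\tau .
\]
By (\ref{eq:spike}), $\liminf_{w\downarrow0}m(P^{t,w})\ge t$. So the supremum is at least $t$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}

Several questions remain.
\begin{enumerate}
\item Energy is conserved at every step, but we have proved only $v(E_P)\le v(P)$. We do not know whether energy can escape to infinity. If it cannot, the scale in Theorem \ref{thm:limit} is determined by $m(P)$ and $v(P)$.

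\item The exponent in Theorem \ref{thm:generic}-(c) is unlikely to be sharp. If the peak itself keeps a Student-t profile, a heuristic energy balance suggests that $\|p_n\|_\infty$ is of order $n^{(\nu+d)/(\nu-2)}$. We have no proof of this.

\item Theorem \ref{thm:stable}-(b) gives a sufficient condition for $m(P)=0$. Is there a usable necessary and sufficient one? We do not know the value of $m$ for a single Gaussian.

\item Isotropy and unimodality supplied compactness and the tail estimate (\ref{eq:tail}). It would be of interest to remove them, and to treat the continuous-time equation $\partial_tP=TP-P$.

\item For $\alpha\le d/(d+1)$, the pair entropy is unbounded at fixed energy and our arguments do not apply. The supremum in Theorem \ref{thm:sharp} tends to one as $\nu\downarrow2$, for each $\tau>0$. Does all of the mass condense in the remaining range?
\end{enumerate}

\appendix

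\subsection{Proof of Lemma \ref{lem:pair}}\label{app:pair}

For $P=\delta_0$, take $q_P=0$ and $f_P=\infty$. In a) and b) we assume $p\ne0$.

a) For admissible $q$ and a Borel set $W$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int_Wq^\alpha\le(1+2V)^\alpha\Big(\int_W(1+|z|^2)^{1-s}dz\Big)^{1-\alpha}.
\end{equation}
Since $s-1>d$, $S(P)$ is finite. For existence we use a midpoint argument of the kind in \cite[Sec.~III]{KS}. For $t_1,t_2\ge0$,
\[
\Big(\frac{t_1+t_2}2\Big)^\alpha-\frac{t_1^\alpha+t_2^\alpha}2\ge c\,\big(t_1^{\alpha/2}-t_2^{\alpha/2}\big)^2 .
\]
Indeed, by homogeneity we may take $t_2=1$ and $0\le t_1<1$. The ratio of the left side to the square is then continuous and positive, with a positive limit as $t_1\uparrow1$.

The admissible set is convex. So for a maximizing sequence $(q_k)$, the functions $q_k^{\alpha/2}$ form a Cauchy sequence in $L^2$. Write the limit as $q^{\alpha/2}$. Then $\int q^\alpha=S(P)$, and $q$ is admissible by Fatou's lemma. Uniqueness follows from strict concavity, and it implies that $q$ is symmetric.

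Let $h$ be the difference between $p$ and the marginal of $q$. If $h\ne0$, adding $h(x)h(y)/\int h$ to $q$ preserves admissibility and increases $\int q^\alpha$. Hence $h=0$.

b) Let $D=\{p>0\}$ and $q_0(x,y)=p(x)p(y)/\int p$. For $0<\epsilon<1$,
\[
S(P)\ge\int\big((1-\epsilon)q+\epsilon q_0\big)^\alpha\ge(1-\epsilon)^\alpha S(P)+\epsilon^\alpha\int_{\{q=0\}}q_0^\alpha .
\]
Since $\alpha<1$, letting $\epsilon\downarrow0$ shows that $q>0$ almost everywhere on $D\times D$. Put $\ell=q^{\alpha-1}$ on this set.

Fix $k\ge1$. Let $\psi(x,y,x',y')$ be bounded and measurable. Assume that it vanishes unless all four points lie in $D\cap\B_k$ and the values $q(x,y)$, $q(x',y')$, $q(x,y')$, $q(x',y)$ all lie in $[1/k,k]$. The function
\[
h(x,y)=\iint\big[\psi(x,y,x',y')+\psi(x',y',x,y)-\psi(x,y',x',y)-\psi(x',y,x,y')\big]\,dx'dy'
\]
is bounded and has zero marginals. It vanishes outside a bounded set on which $1/k\le q\le k$. So $q\pm\epsilon h$ is admissible for small $\epsilon$, and optimality gives $\int\ell h=0$. As $\psi$ and $k$ are arbitrary,
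\[
\ell(x,y)+\ell(x',y')=\ell(x,y')+\ell(x',y)\quad\text{a.e. on }D^4 .
\]
Fixing a typical $(x',y')$ and symmetrizing, we get $\ell(x,y)=f(x)+f(y)$. Since $\ell>0$, we have $f>0$ almost everywhere. Setting $f=\infty$ outside $D$ gives (\ref{eq:form}).

Now $p(x)=\Phi(f(x))$ almost everywhere, where $\Phi(t)=\int(t+f(y))^{-s}dy$ is strictly decreasing where it is finite. So $f$ has a version that is nondecreasing in $|x|$. We always use this version.

Conversely, let $q$ have the form (\ref{eq:form}) and marginals $p$, and let $\tilde q$ be admissible. Then $\tilde q=0$ almost everywhere on $\{q=0\}$. On $\{q>0\}$,
\[
\tilde q^\alpha\le q^\alpha+\alpha\,(f(x)+f(y))(\tilde q-q).
\]
Also $\int(f(x)+f(y))\tilde q\le2\int fp=\int q^\alpha<\infty$, with the convention $0\cdot\infty=0$. Hence $\int\tilde q^\alpha\le\int q^\alpha$, and $q=q_P$.

c) We have $q_P\ge(2f(x))^{-s}$ on $\B_{|x|}\times\B_{|x|}$. The bound $\int|z|^2q_P\le2V$ then gives $f(x)^{-s}\le C|x|^{-2d-2}$. The claim follows because $q_P(x,y)\le\min\{f(x)^{-s},f(y)^{-s}\}$.

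d) By Helly's theorem, every subsequence has a further subsequence along which $f_{P^{(k)}}$ converges almost everywhere to some $f_*:\R^d\to[0,\infty]$, nondecreasing in $|x|$. Then $q_{P^{(k)}}\to q_*:=(f_*(x)+f_*(y))^{-s}$ almost everywhere. For $x\ne0$, the bound in c) is integrable in $y$. By dominated convergence, the marginals of $q_*$ equal $\lim_kp^{(k)}=p$. By b), $q_*=q_P$, and so $f_*=f_P$ almost everywhere. Since the functions are radially monotone, the whole sequence converges almost everywhere.

By c), $q_{P^{(k)}}\to q_P$ in $L^1$ outside each neighborhood of the origin. All the pair laws have total mass one, so $Q_{P^{(k)}}\to Q_P$. Finally, (\ref{eq:holder}) and Vitali's convergence theorem give $S(P^{(k)})\to S(P)$.

\subsection{Proof of Lemma \ref{lem:T}}\label{app:T}

Write $f=f_P$. By (\ref{eq:form}),
\[
q_P(x,y)=s(s+1)\int_0^\infty\!\!\int_0^\infty1_{\{f(x)<t_1\}}1_{\{f(y)<t_2\}}\,(t_1+t_2)^{-s-2}\,dt_1dt_2 .
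\]
So $q_P$ is a mixture of indicators of products of centered balls. The image $W$ of such a product under $O$ is convex and symmetric about the origin. By the Brunn--Minkowski inequality \cite{Gar}, the volume of the section $\{w:(u,w)\in W\}$ is a log-concave function of $u$. It is also even, so it is nonincreasing along each ray from the origin. The same holds for the sections in the other variable, and hence for $\G q_P$. By isotropy, $\G q_P$ is radial.

The atom is unchanged by definition, and the energy is unchanged because $O$ is orthogonal. Thus $TP\in\U_V$. Continuity follows from Lemma \ref{lem:pair}-d). Multiplying $p$ by $1-t$ multiplies $q_P$ by $1-t$, which gives (\ref{eq:homog}).

For the remaining claim, note that $p(x)\ge2^{-s}\int_{|y|\ge|x|}f(y)^{-s}dy$ for almost every $x$. Hence $\int f^{-s}\le2^s\|p\|_\infty$. Each of the points $O^{-1}(u,w)$ and $O^{-1}(w,u)$ has a component of norm at least $|w|/\sqrt2$. Therefore
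\[
\G q_P(u)\le\int f(w/\sqrt2)^{-s}\,dw\le2^{s+d/2}\|p\|_\infty .
\]

\end{document}
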